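# A Short Proof of the Error Formula for Joint Estimation and Localization in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the estimation of a static target by a connected network of linear Gaussian sensors that use estimates of their own locations. Atanasov, Tron, Preciado, and Pappas gave a formula for the limiting mean-square error of a regularized distributed filter, assuming bounded continuous sensor information matrices. We derive the formula from one elementary bound on the residual of the filter's normal equations. The original proof treats the measurements as if they were generated at the estimated locations. For that model we recover the theorem in full, without its rank condition and with only weakly consistent localization. For measurements generated at the true locations, the printed hypotheses are insufficient. We find the necessary and sufficient extra condition on the sensor gains, and the same proof works under it.

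## I. Introduction

A sensor usually has to know where it is before it can interpret what it measures. When a network localizes itself while observing a target, every location error enters the target estimator and is passed on to the other sensors. Atanasov, Tron, Preciado, and Pappas [1] studied this interaction for a distributed information filter. Their main result, [1, Thm. 3], gives the limiting mean-square error exactly, as a function of a regularization parameter $\delta$. Its proof solves two recursions in powers of the consensus matrix, establishes the limits of several random matrices and their inverses, and expands the squared error into six terms.

Our aim is to prove the result without these steps. Each sensor computes its estimate by solving a linear system whose matrix at time $t$ is at least $t\delta I$. We substitute the anticipated limit into this system, so it suffices to show that the *residual* is $o(t)$. The residual obeys a single averaging recursion, which is controlled by the triangle inequality and Pythagoras' theorem. No limit of matrix powers or of inverse matrices is needed.

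***Assumptions and contributions.*** The target is static, the graph is fixed and connected, and the measurements are linear and Gaussian. When the locations are estimated, the sensor information matrices are bounded and continuous, as in [1].

- We prove the error formula for the measurement model used in the proof in [1], under weaker hypotheses. The same argument covers measurements generated at the true locations, under a condition on the sensor gains (Thm. 3).
- For measurements generated at the true locations, we show that [1, Thm. 3] is false without this condition. Our proof therefore covers every sensor model for which the printed statement is true (Prop. 1).
- We give short proofs of the other two theorems of [1]. For an observable target and bounded Lipschitz gains and information matrices, we also obtain mean-square consistency of the joint procedure by letting $\delta$ decay.

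***Related work.*** The closest work is [1], which is the source of the algorithms and of the limits in Thms. 1–3. We know of no other proof of its main theorem. The filter is a Gaussian case of the rule of Rahnama Rad and Tahbaz-Salehi [2]. Related schemes that interleave averaging with new data were studied by Xiao et al. [3], Braca et al. [4], and Nedić et al. [5]. Jacobi localization is due to Barooah and Hespanha [6]. Kantas et al. [7] and Gao et al. [8] treat simultaneous tracking and localization with different algorithms.

Our tools are classical. Bounding an error by a residual is standard in numerical linear algebra, as is the convergence criterion for Jacobi's method in Appendix C [9]. Removing a centered input through the Poisson equation is familiar from stochastic approximation [10]. The lower bound $t\delta I$ and the use of bounded convergence for the information matrices already appear in [1].

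***Paper organization.*** Sec. II fixes the model. Sec. III states the averaging lemma and treats known locations, Sec. IV treats localization, and Sec. V contains the main theorem. Proofs are in the Appendix. Appendices A and D alone form the complete proof of the main theorem.

## II. Problem Formulation

Sensors $1,\dots,n$ have fixed locations $x_i\in\mathbb R^d$ and communicate over a connected undirected graph $G$, with edge set $E$ and neighbor sets $\mathcal N_i$. They use a row-stochastic weight matrix $K=[\kappa_{ij}]$, with $\kappa_{ij}>0$ exactly when $j\in\mathcal N_i\cup\{i\}$. Its stationary distribution $\pi$ satisfies $\pi^TK=\pi^T$ and has positive entries.

The target is a fixed vector $y\in\mathbb R^{d_y}$. At times $t=0,1,\dots$, sensor $i$ observes

$$z_i(t)=H_i(x_i)y+v_i(t),\qquad v_i(t)\sim\mathcal N(0,V_i(x_i)),\tag{1}$$

where $H_i(\cdot)$ and $V_i(\cdot)\succ0$ are known measurable functions. It also measures the offsets of its neighbors:

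$$s_{ij}(t)=x_j-x_i+\nu_{ij}(t),\qquad \nu_{ij}(t)\sim\mathcal N(0,\mathcal E_{ij}),\tag{2}$$

where $\mathcal E_{ij}=\mathcal E_{ji}\succ0$. The noises are independent across times, sensors, and edges, and those in (1) are independent of those in (2). Coordinates are chosen so that $x_1=0$.

Define the *gain* and the *sensor information matrix* by

$$L_i(x):=H_i(x)^TV_i(x)^{-1},\qquad M_i(x):=L_i(x)H_i(x).$$

Written without an argument, $H_i,V_i,L_i,M_i$ denote the values at $x_i$. Put $\bar M:=\sum_j\pi_jM_j\succeq0$. The target is *observable* if $[H_1^T\ \cdots\ H_n^T]^T$ has rank $d_y$, or equivalently if $\bar M\succ0$.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|X\|:=(\mathbb E|X|^2)^{1/2}$. An estimator is *weakly*, *strongly*, or *mean-square consistent* if it converges to the true value in probability, almost surely, or in $\|\cdot\|$, respectively.

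**Problem** (Asymptotic Estimation Error). *Find the limit of $\mathbb E|\hat y_i(t)-y|^2$ when the target estimates $\hat y_i(t)$ are computed from consistent location estimates $\hat x_i(t)$.*

## III. Distributed Target Estimation

Each sensor stores an information vector $\omega_{i,t}$ and an information matrix $\Omega_{i,t}$. Throughout, the priors $\omega_{i,0}$ and $\Omega_{i,0}\succeq0$ are deterministic. With known locations, the filter of [1] is

$$\omega_{i,t+1}=\sum_j\kappa_{ij}\omega_{j,t}+L_iz_i(t),\qquad \Omega_{i,t+1}=\sum_j\kappa_{ij}\Omega_{j,t}+M_i.\tag{3}$$

We need only one fact about recursions of this form. It separates the effects of a centered constant input, a perturbation, and white noise.

**Lemma 1.** *Let the random vectors $u_{i,t}$ satisfy*

$$u_{i,t+1}=\sum_j\kappa_{ij}u_{j,t}+c_i+e_{i,t}+\xi_{i,t},\tag{4}$$

*where $u_{i,0}$ and $c_i$ are deterministic and $\sum_i\pi_ic_i=0$. Assume that $\|e_{i,t}\|\le\varepsilon_t$, that $\|\xi_{i,t}\|\le\sigma$, and that $\mathbb E[\xi_{i,t}^T\xi_{j,s}]=0$ for all $i,j$ and $s\ne t$. Then*

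$$\|u_{i,t}\|\le\max_j|u_{j,0}|+C_K\max_j|c_j|+\sum_{s<t}\varepsilon_s+\sigma\sqrt t,\tag{5}$$

*where $C_K$ depends only on $K$.*

A first consequence is [1, Thm. 1], with a rate.

**Theorem 1.** *If $G$ is connected and the target is observable, then the matrices $\Omega_{i,t}$ in (3) are invertible for large $t$, and $\mathbb E|\Omega_{i,t}^{-1}\omega_{i,t}-y|^2=O(1/t)$ for every $i$.*

## IV. Localization from Relative Measurements

Let $\bar s_{ij}(t)$ be the mean of $s_{ij}(0),\dots,s_{ij}(t)$, and let $D_i:=\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}$. The Jacobi algorithm of [1] keeps $\hat x_1(t)=0$ and updates the other estimates by

$$\hat x_i(t+1)=D_i^{-1}\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}\bigl(\hat x_j(t)-\bar s_{ij}(t)\bigr).\tag{6}$$

The initial guesses are square-integrable and independent of the noises. The next result is [1, Thm. 2], again with a rate. It supplies location estimates to which the main theorem applies, but it is not used in the proof of that theorem.

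**Theorem 2.** *If $G$ is connected, then the estimates (6) satisfy $\hat x_i(t)\to x_i$ almost surely and $\mathbb E|\hat x_i(t)-x_i|^2=O(1/t)$ for every $i$.*

## V. Joint Localization and Estimation

Now let $\hat x_i(t)$ be any location estimates. Denote by $\widehat H_{i,t},\widehat V_{i,t},\widehat L_{i,t},\widehat M_{i,t}$ the values of the model functions at $\hat x_i(t)$. For $\delta>0$, the joint filter of [1] is

$$\begin{aligned}\omega_{i,t+1}&=\sum_j\kappa_{ij}\omega_{j,t}+\widehat L_{i,t}z_i(t),\\ \Omega_{i,t+1}&=\sum_j\kappa_{ij}\Omega_{j,t}+\widehat M_{i,t},\\ \hat y_i(t)&=(\Omega_{i,t}+t\delta I)^{-1}\omega_{i,t}\qquad(t\ge1).\end{aligned}\tag{7}$$

We keep the regularity hypothesis of [1].

**Assumption** (Observation Model Continuity). *Each function $M_i(\cdot)$ is bounded and continuous.*

The law of the measurements requires some care. The proof in [1, App. C] takes $\widehat L_{i,t}z_i(t)$ to be $\widehat M_{i,t}y$ plus centered noise of conditional covariance $\widehat M_{i,t}$. This is correct for data generated at the estimated location. Under (1), however, the signal term is $\widehat L_{i,t}H_iy$. That proof also uses independence between the location estimates and the target measurement noise, which the statement does not mention. To cover each reading of the theorem, we consider three settings.

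- **(S1) The model used in the proof in [1].** Given all the location estimates, the $z_i(t)$ are independent with laws $\mathcal N(\widehat H_{i,t}y,\widehat V_{i,t})$. Nothing is required of the gains.
- **(S2) Model (1), independent localization.** The family of location estimates is independent of the family $\{v_i(t)\}$, as it is for (6). Each $L_i(\cdot)$ is bounded, and $x\mapsto L_i(x)H_i$ is continuous at $x_i$.
- **(S3) Model (1), arbitrary localization.** The location estimates may depend on the noise in any way. Each $L_i(\cdot)$ is bounded, and is continuous at $x_i$.

**Theorem 3.** *Let $G$ be connected, let the Assumption hold, and let $\hat x_i(t)\to x_i$ in probability for every $i$. Fix $\delta>0$. In each of the settings (S1), (S2), and (S3), every estimate $\hat y_i(t)$ in (7) converges in mean square to*

$$y_\delta:=(\bar M+\delta I)^{-1}\bar My.$$

*In particular, for every $i$,*

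$$\lim_{t\to\infty}\mathbb E|\hat y_i(t)-y|^2=\delta^2y^T\Bigl(\sum_{j=1}^n\pi_jM_j(x_j)+\delta I\Bigr)^{-2}y.\tag{8}$$

Observability and strong consistency, both assumed in [1], are not needed.

Under model (1), some condition on the gains is unavoidable, even for the algorithm (6). Take $n=2$, $d=d_y=1$, zero priors, $V_1(\cdot)=V_2(\cdot)=1$, and $H_1(\cdot)=0$. Let $H_2(x)=1$ for $x\ge x_2$ and $H_2(x)=-1$ otherwise. Then $M_2(\cdot)=1$, so the Assumption holds and the target is observable. Start (6) from $\hat x_2(0)\sim\mathcal N(x_2,1)$. Each error $\hat x_2(t)-x_2$ is a nondegenerate centered Gaussian, so $\mathbb E\widehat L_{2,t}=0$ and, by independence, $\mathbb E\omega_{i,t}=0$. As $\Omega_{i,t}$ is deterministic, $\mathbb E\hat y_i(t)=0$, and the mean-square error is at least $y^2$. For $y\ne0$ this exceeds the value $\delta^2y^2/(\pi_2+\delta)^2$ in (8).

The conditions in (S2) and (S3) are exactly what the printed statement lacks.

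**Proposition 1.** *Consider model (1) with $G$ connected, an observable target, and the Assumption in force.*

1. *Formula (8) holds for all $i$, $y$, $\delta>0$, and all strongly consistent location estimates independent of $\{v_i(t)\}$ if and only if the gains are as in (S2).*
2. *Formula (8) holds for all $i$, $y$, $\delta>0$, and all strongly consistent location estimates if and only if the gains are as in (S3).*

The conclusion of [1] asks for a mean-square consistent version of the joint result. Since $\delta$ enters only the last line of (7), it can be changed at every step, and our proof gives such a version for Lipschitz models.

**Corollary 1.** *Consider model (1) with $G$ connected and an observable target. Let all $L_i(\cdot)$ and $M_i(\cdot)$ be bounded and Lipschitz. If the locations are estimated by (6) and $\hat y_i(t)$ is computed from (7) with $\delta=t^{-1/4}$, then $\mathbb E|\hat y_i(t)-y|^2=O(t^{-1/2})$ for every $i$.*

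## VI. Conclusion

For a static target, the error formula of [1] follows from the sublinear growth of one residual. Under the continuity assumption of [1], weakly consistent localization suffices in the model used in the original proof. For data generated at the true locations, the same argument applies under a condition on the gains that cannot be weakened. Moving targets and time-varying graphs are not treated here.

## Appendix A: Proof of Lemma 1

If $Kw=w$ for some $w\in\mathbb R^n$, then a largest entry of $w$ is shared by all neighbors of its node. By connectivity, $w$ is constant. The range of $I-K$ thus has dimension $n-1$. It lies in $\pi^\perp$, so it equals $\pi^\perp$. Applying a fixed linear right inverse of $I-K$ on $\pi^\perp$ to each coordinate of $(c_1,\dots,c_n)$ gives vectors $h_i$ with

$$h_i=\sum_j\kappa_{ij}h_j+c_i,\qquad |h_i|\le\tfrac12C_K\max_j|c_j|.$$

By linearity, $u_{i,t}=h_i+p_{i,t}+m_{i,t}$, where

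$$\begin{aligned}p_{i,t+1}&=\sum_j\kappa_{ij}p_{j,t}+e_{i,t},&p_{i,0}&=u_{i,0}-h_i,\\ m_{i,t+1}&=\sum_j\kappa_{ij}m_{j,t}+\xi_{i,t},&m_{i,0}&=0.\end{aligned}$$

The norm of a convex combination is at most the largest norm of its terms. Moreover, $\xi_{i,t}$ is orthogonal to every $m_{j,t}$, which is a linear combination of earlier noises. The triangle inequality and Pythagoras' theorem therefore give

$$\|p_{i,t+1}\|\le\max_j\|p_{j,t}\|+\varepsilon_t,\qquad \|m_{i,t+1}\|^2\le\max_j\|m_{j,t}\|^2+\sigma^2.$$

Hence $\|p_{i,t}\|\le\max_j|u_{j,0}-h_j|+\sum_{s<t}\varepsilon_s$ and $\|m_{i,t}\|\le\sigma\sqrt t$, which proves (5). ∎

## Appendix B: Proof of Theorem 1

Apply Lemma 1 to each column of $\Omega_{i,t}-t\bar M$, with $c_i$ the corresponding column of $M_i-\bar M$ and $e_{i,t}=\xi_{i,t}=0$. This gives $\Omega_{i,t}=t\bar M+O(1)$. Since $\bar M\succ0$, the inverse exists for large $t$ and $|\Omega_{i,t}^{-1}|=O(1/t)$.

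The residual $u_{i,t}:=\omega_{i,t}-\Omega_{i,t}y$ satisfies (4) with $c_i=e_{i,t}=0$ and $\xi_{i,t}=L_iv_i(t)$, so $\|u_{i,t}\|=O(\sqrt t)$. The error $\Omega_{i,t}^{-1}u_{i,t}$ thus has norm $O(t^{-1/2})$. ∎

## Appendix C: Proof of Theorem 2

Index blocks by $2,\dots,n$. Let $D:=\operatorname{diag}(D_i)$, and let $A$ have blocks $\mathcal E_{ij}^{-1}$ for $\{i,j\}\in E$ and zero otherwise. By (6), the stacked errors $\tilde x_i(t):=\hat x_i(t)-x_i$ satisfy

$$D\tilde x(t+1)=A\tilde x(t)-\eta(t),\qquad \eta_i(t):=\frac1{t+1}\sum_{s=0}^t\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}\nu_{ij}(s).$$

Each $\eta_i(t)$ is a mean of i.i.d. centered Gaussians, so $\eta(t)\to0$ almost surely and $\|\eta(t)\|=O(t^{-1/2})$.

For $w=(w_2,\dots,w_n)$, with $w_1:=0$,

$$w^T(D\pm A)w=\sum_{\{i,j\}\in E}(w_i\pm w_j)^T\mathcal E_{ij}^{-1}(w_i\pm w_j).$$

If either sum vanishes, the value $w_1=0$ propagates along the edges and $w=0$. Thus $-D\prec A\prec D$, and the symmetric matrix $D^{-1/2}AD^{-1/2}$ has norm $\gamma<1$. It follows that

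$$|D^{1/2}\tilde x(t)|\le\gamma^t|D^{1/2}\tilde x(0)|+\sum_{s<t}\gamma^{t-1-s}|D^{-1/2}\eta(s)|.$$

The terms with $s<t/2$ have exponentially small total weight, and the others have total weight at most $1/(1-\gamma)$. The right side therefore tends to zero almost surely and is $O(t^{-1/2})$ in $\|\cdot\|$. ∎

## Appendix D: Proof of Theorem 3

Write $\widehat L_{i,t}z_i(t)=M_iy+b_{i,t}+\xi_{i,t}$, with the following choices:

| Setting | $b_{i,t}$ | $\xi_{i,t}$ |
|---|---|---|
| (S1) | $(\widehat M_{i,t}-M_i)y$ | $\widehat L_{i,t}(z_i(t)-\widehat H_{i,t}y)$ |
| (S2) | $(\widehat L_{i,t}-L_i)H_iy$ | $\widehat L_{i,t}v_i(t)$ |
| (S3) | $(\widehat L_{i,t}-L_i)z_i(t)$ | $L_iv_i(t)$ |

The $\xi_{i,t}$ are independent and centered, with the bounded covariances $\widehat M_{i,t}$, $\widehat L_{i,t}V_i\widehat L_{i,t}^T$, and $M_i$, respectively. In (S1) and (S2) this holds conditionally on the location estimates. In every case they meet the hypotheses of Lemma 1 for some $\sigma$. Next,

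$$\varepsilon_t:=\max_i\bigl(\|b_{i,t}\|+|y|\,\|\widehat M_{i,t}-M_i\|\bigr)\longrightarrow0,$$

because uniformly bounded variables that tend to zero in probability do so in every moment. In (S3) we also use the Cauchy–Schwarz bound $\|b_{i,t}\|^4\le\mathbb E|\widehat L_{i,t}-L_i|^4\,\mathbb E|z_i(0)|^4$.

Now consider the residual at $y_\delta$:

$$u_{i,t}:=\omega_{i,t}-(\Omega_{i,t}+t\delta I)y_\delta.$$

Since the rows of $K$ sum to one, (7) shows that it satisfies (4) with

$$c_i=M_iy-(M_i+\delta I)y_\delta,\qquad e_{i,t}=b_{i,t}-(\widehat M_{i,t}-M_i)y_\delta.$$

The definition of $y_\delta$ says exactly that $\sum_i\pi_ic_i=0$. It also gives $|y_\delta|\le|y|$, so $\|e_{i,t}\|\le\varepsilon_t$. As $\Omega_{i,t}\succeq0$ and $\hat y_i(t)-y_\delta=(\Omega_{i,t}+t\delta I)^{-1}u_{i,t}$, Lemma 1 yields

$$\|\hat y_i(t)-y_\delta\|\le\frac{\|u_{i,t}\|}{t\delta}\le\frac1\delta\Bigl(\frac Ct+\frac1t\sum_{s<t}\varepsilon_s+\frac\sigma{\sqrt t}\Bigr)\longrightarrow0,\tag{9}$$

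where $C:=\max_j|u_{j,0}|+C_K\max_j|c_j|$. Hence $\|\hat y_i(t)-y\|\to|y_\delta-y|=\delta|(\bar M+\delta I)^{-1}y|$. Squaring gives (8). ∎

## Appendix E: Proof of Proposition 1

Sufficiency follows from Thm. 3. For necessity, we perturb the location estimates of one sensor $k$ and keep all the others exact.

First observe that $|\Omega_{i,t}+t\delta I|$ is at most a deterministic constant times $t$ for $t\ge1$. When $y=0$, formula (8) therefore forces $\|\omega_{i,t}\|=o(t)$ for every $i$. Averaging (7) with the weights $\pi_i$ then gives

$$\Bigl\|\sum_{s<t}\sum_i\pi_i\widehat L_{i,s}v_i(s)\Bigr\|=o(t).\tag{10}$$

*Boundedness, in both parts.* Suppose that $L_k(\cdot)$ is unbounded, and choose points $a_\ell$ with $|L_k(a_\ell)|\ge2^\ell$ for $\ell\ge1$. Let $\hat x_k(0)=a_\ell$ with probability $2^{-\ell}$, independently of the noise, and let $\hat x_k(t)=x_k$ for $t\ge1$. Since $V_k\succ0$, the vector $\widehat L_{k,0}v_k(0)$ is not square-integrable, whereas all other terms in (10) are. This contradicts (10). From now on, all gains are bounded.

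*Continuity in part 1.* Suppose that $L_k(\cdot)H_k$ is discontinuous at $x_k$. By boundedness, there are points $a_t\to x_k$ and a target $y$ with $(L_k(a_t)-L_k)H_ky\to g\ne0$. Take $\hat x_k(t)=a_t$. In case (S2) of Appendix D, move the constant $g$ from $b_{k,t}$ to $c_k$ and replace $y_\delta$ by

$$y_\delta':=(\bar M+\delta I)^{-1}(\bar My+\pi_kg).$$

Again $\sum_i\pi_ic_i=0$ and $\|e_{i,t}\|\to0$, so $\hat y_i(t)\to y'_\delta$ in mean square. As $\delta\to0$, we have $|y'_\delta-y|\to\pi_k|\bar M^{-1}g|>0$, while the right side of (8) tends to zero. Thus (8) fails for small $\delta$.

*Continuity in part 2.* Suppose that $L_k(\cdot)$ is discontinuous at $x_k$. Choose $a_t\to x_k$ with $L_k(a_t)-L_k\to\Lambda\ne0$, and a vector $w$ with $w^T\Lambda\ne0$. Take $y=0$. Let $\hat x_k(t)=a_t$ if $w^T\Lambda v_k(t)>0$, and $\hat x_k(t)=x_k$ otherwise. These estimates converge surely to $x_k$, and

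$$\mathbb E\bigl[w^T\widehat L_{k,t}v_k(t)\bigr]\longrightarrow\mathbb E\max\{w^T\Lambda v_k(0),0\}>0.$$

The terms from the other sensors are centered. The mean of the sum in (10) therefore grows linearly, a contradiction. ∎

## Appendix F: Proof of Corollary 1

Setting (S2) applies, and Thm. 2 with the Lipschitz hypothesis gives $\varepsilon_t=O(t^{-1/2})$. The quantities $\varepsilon_t$ and $\sigma$ in (9) do not depend on $\delta$. The constant $C$ is bounded uniformly in $\delta$, because $|y_\delta|\le|y|$ and $c_i=(M_i-\bar M)(y-y_\delta)$. Observability gives $|y_\delta-y|\le\delta|\bar M^{-1}||y|$. Hence, for all $t\ge1$ and $\delta>0$,

$$\|\hat y_i(t)-y\|\le C'\Bigl(\frac1{\delta\sqrt t}+\delta\Bigr),$$

with $C'$ independent of $t$ and $\delta$. Take $\delta=t^{-1/4}$ and square. ∎
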